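# ON NO FREE LUNCH AS AN EXCHANGE OF ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert proved that under a uniform prior, all learning algorithms have the same distribution of off-training-set error, whatever the noise function and the sampling distribution. This paper proves that theorem with a single pairing: train two algorithms on the same data, and flip the target function at the unseen inputs where they disagree. The flip preserves probability and exchanges the two errors. No posterior is computed and no sum over target functions is evaluated. The pairing also shows that each algorithm is exactly as likely as the other to win by any given margin.

**Keywords:** no free lunch, off-training-set error, uniform priors, bijective proof.

## 1. Introduction

In the report "On overfitting avoidance as bias" (1992b), Wolpert shows that if all target functions are equally probable, the choice of learning algorithm has no effect on the distribution of error outside the training set. This is theorem 3 of that report. It extends a result of (Wolpert, 1992a), and is an early form of the no-free-lunch theorems (Schaffer, 1994; Wolpert, 1996a). The original proof is a long calculation. Shorter arguments have appeared since, usually for the mean error or for noise-free data (Rao et al., 1995; Lattimore and Hutter, 2011; Sterkenburg and Grünwald, 2021; Ebtekar et al., 2026).

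Those arguments analyze one algorithm until it drops out of the answer. Here two algorithms are compared directly. Where they agree, they are right or wrong together. Where they disagree, changing the target changes which one is right, and off the training set such a change leaves no trace in the data. This observation proves the whole theorem: it covers the full distribution of the error, arbitrary noise, arbitrary sampling distributions, and randomized algorithms.

Section 2 fixes the definitions. Section 3 gives the proof and compares it with earlier ones. Section 4 draws the consequences for contests between two algorithms, and section 5 treats other output spaces, losses and sampling schemes. No outside result is used in any proof.

## 2. The formalism

The setting is that of (Wolpert, 1992b). The input space $X$ is finite and the output space is $Y=\{0,1\}$. The target $f$ and the hypothesis $h$ are functions from $X$ to $Y$. A training set $L$ is a list of pairs $(x_1,y_1),\dots,(x_m,y_m)$, and $L_X=\{x_1,\dots,x_m\}$. Inputs outside $L_X$ will be called *unseen*. The size $m$ is fixed throughout, so conditioning on $m$ alone means averaging over all training sets of that size.

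Training inputs are drawn independently from a sampling distribution $\pi$. An output observed at $x$ is corrupted with probability $z(x)$, where the noise function $z:X\to[0,1]$ is arbitrary. Thus

$$P(L\mid f)=\prod_{i=1}^m \pi(x_i)\times\begin{cases}1-z(x_i)&\text{if } y_i=f(x_i),\\ z(x_i)&\text{otherwise.}\end{cases}$$

A learning algorithm is any conditional distribution $P(h\mid L)$. It sees only $L$, so $P(f,L,h)=P(f)\,P(L\mid f)\,P(h\mid L)$.

The off-training-set error $E$ is the probability that $h$ misses a fresh noisy example, given that the example's input is unseen:[1]

$$E=Er(f,h,L)=\frac{\sum_{x\notin L_X}\pi(x)\,e(x)}{\sum_{x\notin L_X}\pi(x)},\qquad e(x)=\begin{cases}z(x)&\text{if } h(x)=f(x),\\ 1-z(x)&\text{otherwise.}\end{cases}$$

Say that $h$ is *right* at $x$ if $h(x)=f(x)$. Only two features of these formulas will matter, and both can be read off directly:

**(A)** $P(L\mid f)$ does not involve the values of $f$ at unseen inputs.

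**(B)** Given $L$, the error is determined by the set of unseen inputs at which $h$ is right.

## 3. Wolpert's theorem

**Theorem 1** (Wolpert, 1992b, theorem 3) *Let $P(f)$ be uniform. For every noise function and sampling distribution, any two learning algorithms have the same $P(E\mid m)$, and the same $P(E\mid L)$ for every $L$ of positive probability.*

**Proof:** Run the two algorithms independently on the same training set, and call their errors $E_1$ and $E_2$. An outcome $(f,L,h_1,h_2)$ has probability

$$P(f)\,P(L\mid f)\,P_1(h_1\mid L)\,P_2(h_2\mid L).$$

Flip the value of $f$ at every unseen input where $h_1$ and $h_2$ disagree, leaving $L$, $h_1$ and $h_2$ as they are. Flipping twice restores $f$, so this is a bijection on outcomes. It preserves probability, by (A) and the uniformity of $P(f)$. Among unseen inputs, each hypothesis is now right exactly where the other was right before, so by (B) it exchanges $E_1$ and $E_2$. Therefore, for every value $E$ and every $L$,

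$$P(E_1=E,\;L)=P(E_2=E,\;L).$$

Sum over $L$ for the first claim, and divide by $P(L)$ for the second. QED.

Flipping unseen values of the target is an old device, so it is worth saying exactly what has been saved.[2] Earlier proofs fall into three groups.

*The original calculation.* Wolpert (1992b) expands each of the two distributions and isolates an inner sum over $f$. He factors that sum into seen and unseen parts. He then shows that a change to $h$ at one unseen input can be absorbed by flipping $f$ there, and iterates to conclude that the sum does not depend on $h$. The flip above is a composition of his flips. Having a second hypothesis in the outcome tells us which ones to make, and lets us make them on the outcome itself. The expansions, the factorization and the iteration are then unnecessary.

*The one-point pairing.* Pairing targets that differ at a single unseen input shows that the guess there is right with probability 1/2. This appears in (Shalev-Shwartz and Ben-David, 2014, section 5.1), and recently in (Daga and Ramu, 2026), who credit Franco. It is very short, but its conclusion determines only the mean of $E$, and so falls short of theorem 1.

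*The posterior argument.* The simplest earlier route to the full theorem that I know starts from the fact that unseen values stay uniform after the data arrive. Versions of this observation are used by Lattimore and Hutter (2011), Sterkenburg and Grünwald (2021), and Ebtekar et al. (2026). To reach theorem 1 this way, one must:

i) apply Bayes' theorem and factor the posterior, to show that the unseen values of $f$ are jointly uniform given $L$;

ii) show that this remains true when $h$ is given as well;

iii) use the bijection between those values and their pattern of agreement with $h$, to show that $P(E\mid L,h)$ does not depend on $h$;

iv) average over $h$, and then over $L$.

The proof of theorem 1 also has one bijection and a final sum over $L$. However, its bijection acts on the product that defines the model, so steps (i) and (ii) and the calculation of $P(E\mid L,h)$ disappear. The only addition is a fourth factor in that product.

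A small example shows that these steps have been removed rather than concealed. Take $X=\{1,2,3\}$, uniform $\pi$, no noise, and $L_X=\{1\}$. Let the prior be uniform on the four targets with $f(2)=f(3)$. A hypothesis with $h(2)=h(3)$ has error 0 or 1, while any other has error 1/2. So the conclusions of (i) and (iii) are false here. Yet at this $L$ the flip still proves $P(E\mid L)$ equal for any two algorithms whose guesses disagree at both unseen inputs or at neither, since for them it preserves the prior. The example also shows the limit of the one-point conclusion: every unseen guess is right with probability 1/2, although the distribution of $E$ depends on $h$.

Note that the proof never identifies the common distribution. If it is wanted, let the second algorithm guess by tossing fair coins. Theorem 1 then says that given $L$, every algorithm's error is distributed as if each $e(x)$ were chosen from $z(x)$ and $1-z(x)$ by an independent fair toss.

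## 4. Head-to-head comparisons

The flip exchanges both errors at once, so the proof of theorem 1 has already established more than was claimed.

**Corollary 1.1** *Let $P(f)$ be uniform. For any two algorithms run independently on the same training set, and any $a$ and $b$,*

$$P(E_1=a,\;E_2=b\mid L)=P(E_1=b,\;E_2=a\mid L),$$

*and likewise with $m$ in place of $L$.*

In particular the difference $D=E_1-E_2$ is symmetric about zero. For instance, a pruned tree beats the unpruned tree by any given margin exactly as often as it loses by that margin. Equality of the two marginal distributions would not by itself imply this (see section 5). The joint behavior of pairs of algorithms is a theme of (Wolpert, 1996b), and I claim no priority for the statement of the corollary.

Theorem 4 of (Wolpert, 1992b) follows by averaging, much as it does there. In parts (ii) and (iii) the original statement allows the training set to change, but it can be kept fixed. Below, $\mathbb E$ denotes expectation, and $L$ is always required to have positive probability under the target or prior in question.

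**Theorem 2** *For any two learning algorithms, any noise function and any sampling distribution:*

*i) if $\mathbb E(D\mid f,m)$ is negative for one target, it is positive for another;*

*ii) if $\mathbb E(D\mid f,L)$ is negative for one target, it is positive for another target and the same $L$;*

*iii) if $\mathbb E(D\mid L)$ is negative for one prior, it is positive for another prior and the same $L$;*

*iv) if $\mathbb E(D\mid m)$ is negative for one prior, it is positive for another.*

**Proof:** The quantities in (i) and (ii) do not depend on the prior. Under any prior, $\mathbb E(D\mid m)$ is the average of $\mathbb E(D\mid f,m)$ with weights $P(f)$. Similarly, $\mathbb E(D\mid L)$ is the average of $\mathbb E(D\mid f,L)$ with weights proportional to $P(f)P(L\mid f)$. Under the uniform prior both averages vanish, by theorem 1. A negative term of positive weight therefore forces a positive term of positive weight, which gives (i) and (ii). In (iii) and (iv) the average is negative, so it has a negative term of positive weight. Apply (ii) or (i), respectively, and concentrate the new prior on the resulting target. QED.

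## 5. Variations

The proof of theorem 1 works for any likelihood satisfying (A), which Wolpert (1996a) calls a "vertical" likelihood, and for any error satisfying (B). For example, each training input may be chosen in light of the earlier pairs, provided both algorithms receive the same training set.

It also works for any finite $Y$. At each unseen $x$, apply to $f(x)$ the permutation of $Y$ that interchanges $h_1(x)$ and $h_2(x)$ and fixes everything else. The remaining sentences of the proof are unchanged, so theorem 1 and corollary 1.1 hold whenever (A) and (B) do.

Finally, suppose that $e(x)=\ell(f(x),h(x))$ for a loss $\ell$ that is "homogeneous" in the sense of (Wolpert, 1996a). This means that the number of $y$ for which $\ell(y,a)$ takes a given value does not depend on $a$. For each $a$ and $b$ we can then fix a permutation $\sigma_{a,b}$ of $Y$ with $\ell(\sigma_{a,b}(y),b)=\ell(y,a)$ for all $y$. Apply $\sigma_{h_1(x),h_2(x)}$ to $f(x)$ at every unseen $x$. This is again a probability-preserving bijection that fixes $L$, and the new $E_2$ equals the old $E_1$. So theorem 1 still holds.

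This last bijection need not exchange the errors, however, and corollary 1.1 can fail. Take $Y=\{0,1,2\}$, the loss $\ell(y,a)=(y-a)\bmod 3$, and a single unseen input at which the algorithms guess 0 and 1. Then $(E_1,E_2)$ is equally likely to be $(0,2)$, $(1,0)$ or $(2,1)$. The two errors have the same distribution, but the second algorithm wins two times in three.

## Notes

1. Wolpert writes $e(x)$ as $\sum_y\{z(x)+(1-2z(x))\,\delta(y,f(x))\}\,(1-\delta(y,h(x)))$. Only the term with $y\ne h(x)$ survives, and it equals the value given here. If the unseen inputs have total sampling probability zero, the ratio defining $E$ is undefined, and I assign it an arbitrary fixed value. One may instead condition on this not happening. The proof of theorem 1 treats each $L$ separately, so it covers either convention.

2. Three other precedents deserve mention. Domingos (2015) explains no free lunch informally by reversing all unseen labels, which is the flip used here when one algorithm always contradicts the other. In the theory of search, Radcliffe and Surry (1995) and Schumacher et al. (2001) compare two algorithms by matching each objective function with one on which the second algorithm performs as the first did. Finally, looking only at the cases where two classifiers disagree, and treating either as equally likely to be right there, is the idea behind McNemar's test (see Dietterich, 1998). What is offered here is the use of the two-algorithm flip as the entire proof of theorem 1, which I have not seen elsewhere.
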